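# Safe Division of Data for Retraining Distributed Gaussian Processes in Visual Pursuit of a Circling Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative visual pursuit, the training data for each drone's Gaussian process come from an observer. We ask what happens when the learned models are put into the networked observer and training is repeated. We consider a target circling with constant body velocity, a fixed squared exponential kernel, and noise-free, densely sampled steady-state data. A division of the data is called safe if, for every choice of observer gains and of drones that see the target, the true motion is a locally stable fixed point of retraining once the dataset is large. First, we show that on every connected graph exactly one division into constant positive shares is safe, namely the Sinkhorn scaling of the graph with loops. Equal shares are safe only on regular graphs. Second, on the complete graph, no division into smooth, positive, nonconstant shares (overlapping expert regions) is safe. Furthermore, if the only model input is an exactly estimated, uniformly turning heading, retraining with the safe division learns any smooth path that closes after one turn, with an error that vanishes as the dataset grows.

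**Keywords:** Vision-based control, cooperative control, Gaussian process, retraining, matrix scaling.

## 1. Introduction

Camera drones follow a moving object more accurately when they can predict its motion, and a network lets a drone that cannot see the object rely on those that can. Yamauchi et al. (2021) combined these ideas by adding a Gaussian process (GP) model to a networked visual motion observer. Saito et al. (2022) divided the data among the drones by expert regions and fused neighboring predictions by the product of experts (Deisenroth and Ng, 2015).

The stability theorem of Saito et al. assumes that the labels are noisy values of the true target velocity. In their simulation and experiment, the labels are obtained by differentiating the observer's estimates, so they inherit its error. Since the learned model improves the observer, a natural next step is to record the improved estimates and train again. Is this procedure stable, and does the answer depend on how the data are divided?

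Error bounds for cooperative control with fused GP models were given by Yang et al. (2021) and Lederer et al. (2023). Yang et al. (2026) couple a distributed observer with online GP learning from partial measurements. To our knowledge, the effect of the data division on repeated retraining has not been studied.

Two other lines of work are close to ours. Learning control and repetitive control (Arimoto et al., 1984; Hara et al., 1988) update a feedforward signal from lap to lap. From that field we take the analysis by harmonics, and the insight that phase lag can destabilize high harmonics unless they are filtered out. For generative models trained on their own output, Bertrand et al. (2024) prove local stability when enough real data are mixed in. In our problem no drone has true labels, and the truth enters only through the observer.

We study the observer part of the law of Saito et al., with noise-free steady-state data and a fixed kernel. The contributions are as follows.

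1. For a circling target on any connected graph, we determine the unique constant positive shares that keep retraining locally stable on large datasets for all gains and visibility sets (Theorem 5).
2. On the complete graph, we give an instability criterion for smooth positive shares that vary along the orbit. It involves the harmonic mean of the share of the drones that see the target, and it rules out every division except the equal one (Theorem 7).
3. For models whose only input is an exactly estimated, uniformly turning heading, we obtain global convergence and divergence results for smooth closed paths (Proposition 8).

## 2. Problem Setting

### 2.1 Rigid Body Motion and Network

A pose is written as $x=(p,\theta)$, with position $p\in\mathbb R^3$ and heading $\theta$. Let $R(\theta)$ be the rotation about the vertical axis, and set $\mathrm{Ad}_\theta=\mathrm{diag}(R(\theta),1)$. The target obeys $\dot x_0=\mathrm{Ad}_{\theta_0}V$, where $V$ is its body velocity.

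**Assumption 1.** The body velocity $V=(V_1,V_2,0,\omega)$ is constant, with $\omega>0$.

Thus the target moves on a horizontal circle or turns on the spot, and we take $\theta_0=\omega t$. "Periodic" refers to the period $2\pi/\omega$, and $\langle\cdot\rangle$ is the average over one period. Assumption 1 is relaxed in Section 3.6.

The $n$ drones communicate over a graph with Laplacian $L$ and neighbor sets $\mathcal N_i$. We write $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The drones that see the target form the visibility set $\mathcal V_v$, with indicator vector $v$ and size $n_v$.

**Assumption 2.** The graph is fixed, undirected and connected. The set $\mathcal V_v$ is fixed and nonempty.

### 2.2 Online Data: Networked Observer

Let $x_i=(p_i,\theta_i)$ be the estimate of $x_0$ held by drone $i$, and let $e_i=x_i-x_0$. With $\mathrm{vec}(p,\theta)=(p,\sin\theta)$ and gains $k_e,k_s>0$, the observer is

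$$
\dot x_i=-v_ik_e\,\mathrm{vec}(e_i)-k_s\sum_{j\in\mathcal N_i}\mathrm{vec}(x_i-x_j)+\mathrm{Ad}_{\theta_0}\,\mu^{poe(i)},\tag{1}
$$

$$
\mu^{poe(i)}=\frac{\sum_{j\in\bar{\mathcal N}_i}\sigma_j^{-2}(x_j)\,\mu^{(j)}(x_j)}{\sum_{j\in\bar{\mathcal N}_i}\sigma_j^{-2}(x_j)}.\tag{2}
$$

Here $\mu^{(j)}$ and $\sigma_j^2$ are the posterior mean and variance of drone $j$. This is the observer of Saito et al. in world coordinates, with scalar gains. We omit the term that feeds the control error into the observer, which vanishes when the drones hold their desired poses relative to their estimates.

By Assumption 2, the matrix

$$H=k_sL+k_e\,\mathrm{diag}(v)$$

is positive definite.

### 2.3 Offline Training Data

An *allocation* consists of smooth positive functions $\rho_1,\dots,\rho_n$ on the circle with $\sum_i\rho_i\equiv1$. The value $\rho_i(\theta)$ is the share of the samples at heading $\theta$ assigned to drone $i$. An expert region of drone $i$ is an arc on which $\rho_i$ is close to $1$.

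During one lap in steady state, drone $i$ records the inputs $x_i(t)$ and the labels

$$y_i(t)=\mathrm{Ad}_{\theta_i(t)}^T\dot x_i(t).$$

All drones use the fixed kernel

$$
k(x,x')=\sigma_f^2\exp\Big(-\frac{|p_h-p_h'|^2}{2\ell_h^2}-\frac{(p_z-p_z')^2}{2\ell_z^2}-\frac{1-\cos(\theta-\theta')}{\ell_\theta^2}\Big),
$$

where $p_h$ and $p_z$ are the horizontal and vertical parts of $p$. Let $f$ range over sums of a constant and a function in the reproducing kernel Hilbert space of $k$, and put $J(f)=\min_{c\in\mathbb R}\|f-c\|_k^2$. For each of the four velocity components, define

$$
\mu^{(i)}=\arg\min_f\Big\{M\big\langle\rho_i(\theta_i)(f(x_i)-y_i)^2\big\rangle+J(f)\Big\},\tag{3}
$$

$$
\sigma_i^2(x)=\sup_{f\ne0}\frac{f(x)^2}{M\langle\rho_i(\theta_i)f(x_i)^2\rangle+J(f)}.\tag{4}
$$

These are the posterior mean and variance of a GP with an unknown constant mean (Rasmussen and Williams, 2006, Sec. 2.7), with the sum over dense samples replaced by a lap average. The parameter $M$ is the total number of samples divided by the noise variance assumed in the regression. We add no noise to the labels.

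### 2.4 Objective

One round of retraining starts from a periodic error $e=(e_1,\dots,e_n)$. The drones compute (3) and (4), and then run (1) until it reaches a new periodic error $e^+=\mathcal R(e)$. Lemma 2 shows that $\mathcal R$ is well defined near $0$ in the space $\mathcal X$ of periodic $C^1$ functions, and that $\mathcal R(0)=0$.

Retraining is *stable* if this fixed point is locally exponentially stable. It is *unstable* if the fixed point is not Lyapunov stable.

An allocation is *safe* if, for every visibility set and all $k_e,k_s>0$, there is $M_0$ such that retraining is stable for all $M\ge M_0$. Our objective is to find the safe allocations.

## 3. Retraining with Distributed Gaussian Processes

### 3.1 Distributed GP on the True Orbit

Suppose first that the inputs are $x_i=x_0$, and parametrize the orbit by $\theta=\omega t$. On the orbit the kernel equals $\sigma_f^2e^{\beta(\cos(\theta-\theta')-1)}$ for some $\beta>0$. Its Fourier coefficients are $\gamma_l=\sigma_f^2e^{-\beta}I_l(\beta)$, where $I_l$ is the modified Bessel function. They are positive, and $\gamma_{l+1}/\gamma_l\to0$ as $l\to\infty$. For functions on the orbit, the penalty in (3) and (4) becomes

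$$J(f)=\sum_{l\ne0}|\hat f_l|^2/\gamma_l .$$

Let $Q_i\eta$ be the mean on the orbit that drone $i$ fits to a label function $\eta\in L^2$.

**Lemma 1.**

(a) The operator $Q_i$ maps $L^2$ boundedly into $C^d$ for every $d$. It is self-adjoint in $L^2(\rho_i)$ with $0\le Q_i\le I$, and $Q_i\to I$ strongly as $M\to\infty$.

(b) If $\rho_i\equiv m_i$ is constant, then $\sigma_i$ is constant on the orbit. Moreover, $Q_i$ fixes constants and multiplies harmonic $l\neq0$ by $Mm_i\gamma_l/(1+Mm_i\gamma_l)$.

(c) Let $N$ be the largest $l$ with $M\gamma_l\ge1$. As $M\to\infty$, uniformly on the orbit,

$$\sigma_i^2(\theta)=(1+o(1))\frac{2N+1}{M\rho_i(\theta)}.$$

*Proof.* The operator $Q_i$ is the resolvent of the nonnegative form $J/M$ in $L^2(\rho_i)$, so it is self-adjoint and lies between $0$ and $I$. Comparing with $f=0$ in (3) gives $J(Q_i\eta)\le M\langle\rho_i\eta^2\rangle$, which bounds all derivatives of $Q_i\eta$. If $\eta$ is a trigonometric polynomial, comparing with $f=\eta$ gives $\langle\rho_i(Q_i\eta-\eta)^2\rangle\le J(\eta)/M$. Density completes (a). In case (b), problems (3) and (4) are diagonal in the Fourier basis.

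For (c) we adapt the classical estimate of Christoffel functions (see Máté et al., 1991). We have $N\to\infty$, and $\gamma_{l+1}/\gamma_l\to0$ implies

$$\sum_{|l|>N}\gamma_l\le C/M,\qquad \sum_{0<|l|\le N}\gamma_l^{-1}\le CM .$$

Let $d_\theta=\sum_{|l|\le N}e^{\mathrm il(\cdot-\theta)}$. By Fejér's theorem, $\langle\varphi\, d_\theta^2\rangle=(2N+1)(\varphi(\theta)+o(1))$ uniformly in $\theta$, for every continuous $\varphi$. Taking $f=d_\theta$ in (4) gives the lower bound.

Conversely, write $f(\theta)=\langle d_\theta f\rangle+\sum_{|l|>N}\hat f_le^{\mathrm il\theta}$. The Cauchy–Schwarz inequality gives

$$f(\theta)^2\le\frac{\langle d_\theta^2/\rho_i\rangle+C}{M}\,\big(M\langle\rho_if^2\rangle+J(f)\big),$$

which is the upper bound. ∎

For a positive vector $m$, define the stochastic matrix

$$W(m)_{ij}=\frac{m_j}{\sum_{l\in\bar{\mathcal N}_i}m_l}\quad\text{for } j\in\bar{\mathcal N}_i,\qquad W(m)_{ij}=0\quad\text{otherwise}.$$

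Let $W_M(t)$ be the matrix of the weights in (2) on the true orbit. By Lemma 1(c),

$$W_M(t)\to W(\rho(\omega t))\quad\text{uniformly as }M\to\infty.\tag{5}$$

### 3.2 Retraining Map

Put $Q=\mathrm{diag}(Q_1,\dots,Q_n)$. On periodic functions with values in $\mathbb C^n$, define

$$
\mathcal T=(\partial_t+H)^{-1}W_MQ\,\partial_t,\qquad
\mathcal T_\pm=(\partial_t+H)^{-1}e^{\pm\mathrm i\omega t}W_MQ\,e^{\mp\mathrm i\omega t}\partial_t .
$$

**Lemma 2.** The map $\mathcal R$ is well defined and smooth near $0\in\mathcal X$, and $\mathcal R(0)=0$. Retraining is stable if all eigenvalues of $\mathcal T$, $\mathcal T_+$ and $\mathcal T_-$ have modulus less than $1$. It is unstable if $\mathcal T$ has an eigenvalue of modulus greater than $1$.

*Proof.* Write $f=c+g$, with $c$ constant and $g$ in the Hilbert space. The quadratic form in (3) is coercive in $(c,g)$. It depends smoothly on $e$, because the feature map of $k$ is smooth. Hence $\mu^{(i)}(x)$ and $\sigma_i^2(x)>0$ are smooth in $(e,x)$.

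For $e=0$, all labels equal $V$, so $\mu^{(i)}\equiv V$. Then zero error solves (1), with linearization $\dot e^+=-He^+$ in each coordinate. Since $H>0$, the implicit function theorem gives a unique small periodic solution $e^+$ for every small $e$. This solution is locally attracting and depends smoothly on $e$.

The difference $\mu^{(i)}-V$ is linear in $y_i-V$, which is $O(\|e\|)$, and the weights in (2) sum to one. Therefore the changes in the training inputs, query points and weights contribute only at second order. To first order,

$$
\dot e^++He^+=\mathrm{Ad}_{\theta_0}W_MQ\,\delta y,\qquad
\delta y_i=\mathrm{Ad}_{\theta_0}^T\dot e_i+(\theta_i-\theta_0)\,(V_2,-V_1,0,0).
$$

Thus $D\mathcal R(0)$ is block triangular. Its heading and vertical blocks are $\mathcal T$. Diagonalizing the rotation splits its horizontal block into $\mathcal T_+$ and $\mathcal T_-$.

All blocks are compact by Lemma 1(a), so the nonzero spectrum consists of the eigenvalues of the diagonal blocks. A fixed point of a smooth map of a Banach space is exponentially stable if the derivative has spectral radius below $1$. It is unstable if the spectral radius exceeds $1$ (Henry, 1981, Theorem 5.1.5). ∎

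For constant shares, the three operators act on each frequency $\nu\in\omega\mathbb Z$ separately. Their eigenvalue equations reduce to

$$z(\mathrm i\nu+H)u=\mathrm i\nu\,W_MDu,\qquad u\in\mathbb C^n\setminus\{0\}.\tag{6}$$

Here $D$ is the diagonal matrix of the multipliers in Lemma 1(b), taken at harmonic $\nu/\omega$ for $\mathcal T$ and at $\nu/\omega\mp1$ for $\mathcal T_\pm$. In all cases $0\le D\le I$, and $D\to I$ as $M\to\infty$ for fixed $\nu$.

### 3.3 Balanced Shares

The matrix $W(m)$ is irreducible and has a positive diagonal. It is reversible with respect to the probability vector

$$\pi_i\ \propto\ m_i\sum_{j\in\bar{\mathcal N}_i}m_j .\tag{7}$$

We call $m$ *balanced* if $\pi$ is uniform.

This condition is suggested by (1). A new label is the old prediction plus a visual correction plus a consensus correction, and the consensus corrections sum to zero over the drones. Repeated fusion averages them with the weights $\pi$, so they cancel when $\pi$ is uniform. Otherwise the network can learn its own disagreement as if it were target motion.

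The next lemma is the symmetric case of Sinkhorn scaling (Sinkhorn and Knopp, 1967; Marshall and Olkin, 1968). We include the short proof.

**Lemma 3.** There is exactly one balanced positive probability vector $m^*$. It is uniform if and only if the graph is regular.

*Proof.* The function

$$\xi\mapsto\frac12\sum_i\sum_{j\in\bar{\mathcal N}_i}e^{\xi_i+\xi_j}-\sum_i\xi_i$$

is strictly convex and coercive, because of the terms with $j=i$. With $m_i=e^{\xi_i}$, its unique critical point is the unique positive solution of $m_i\sum_{j\in\bar{\mathcal N}_i}m_j=1$ for all $i$. Normalizing gives $m^*$. The last claim follows from (7). ∎

For finite $M$, the weights are only approximately proportional to the shares. We therefore need an estimate that tolerates a small imbalance at all frequencies at once. Write $\Pi=n\,\mathrm{diag}(\pi)$ and $|u|_\pi^2=u^*\Pi u$.

**Lemma 4.** Fix $H$. There are $\varepsilon,c_0>0$ such that, if $m$ is a probability vector with $|m-m^*|<\varepsilon$, then

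$$|(\mathrm i\nu+H)u|_\pi^2-|\nu\,W(m)Du|_\pi^2\ \ge\ c_0|u|_\pi^2\tag{8}$$

for all $\nu\in\mathbb R$, all $u\in\mathbb C^n$ and all diagonal $D$ with $0\le D\le I$.

*Proof.* Let $W=W(m)$, and let $u_\perp$ be the component of $u$ that is $\Pi$-orthogonal to $\mathbf 1$. The matrix $W$ is self-adjoint for $\Pi$. Its eigenvalue $1$ is simple, and the others lie in $(-1,1)$. Hence, for some $\delta\in(0,1]$ and all $m$ near $m^*$,

$$|Wu|_\pi^2\le|u|_\pi^2-\delta|u_\perp|_\pi^2 .$$

Since $1-d^2\ge(1-d)^2$ for $d\in[0,1]$, we obtain

$$|WDu|_\pi^2\le|u|_\pi^2-|(I-D)u|_\pi^2-\delta|(Du)_\perp|_\pi^2\le|u|_\pi^2-\tfrac\delta2|u_\perp|_\pi^2 .$$

On the other hand,

$$|(\mathrm i\nu+H)u|_\pi^2=\nu^2|u|_\pi^2+|Hu|_\pi^2-\mathrm i\nu\,u^*(\Pi H-H\Pi)u .$$

The matrix $\Pi H-H\Pi$ has norm $O(\varepsilon)$, because $\Pi=I$ at $m^*$. It is real and skew-symmetric, so its form vanishes at $\mathbf 1$. The last term is therefore at most $C\varepsilon|\nu||u|_\pi|u_\perp|_\pi$ in modulus.

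Consequently, the left side of (8) is at least

$$|Hu|_\pi^2+\tfrac\delta2\nu^2|u_\perp|_\pi^2-C\varepsilon|\nu||u|_\pi|u_\perp|_\pi\ \ge\ |Hu|_\pi^2-\frac{C^2\varepsilon^2}{2\delta}|u|_\pi^2 .$$

Since $H$ is invertible, (8) holds for small $\varepsilon$. ∎

### 3.4 Stability Analysis

We can now state the first main result.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold. A constant allocation $m$ is safe if and only if $m=m^*$. More precisely:

(i) If $m=m^*$, then for all gains and visibility sets, retraining is stable for all sufficiently large $M$. On a regular graph it is stable for every $M>0$.

(ii) If $m\ne m^*$, there are a drone $i$ and a number $c_1$, depending only on the graph and $m$, with the following property. If $\mathcal V_v=\{i\}$ and $k_s>c_1k_e$, retraining is unstable for all sufficiently large $M$.

*Proof.* By Lemma 1, $W_M=W(m^M)$ for probability vectors $m^M\to m$.

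(i) For large $M$, Lemma 4 applies to $m^M$. Inequality (8) excludes any solution of (6) with $|z|\ge1$, and Lemma 2 gives stability. On a regular graph all drones have the same variance, so $m^M=m^*$ for every $M$.

(ii) Let $W=W(m)$, and let

$$Z=(I-W+\mathbf 1\pi^T)^{-1}-\mathbf 1\pi^T .$$

Then $Z\mathbf 1=0$, $\pi^TZ=0$ and $Z(I-W)=(I-W)Z=I-\mathbf 1\pi^T$. Put $b=H\mathbf 1=k_ev$ and $\kappa=\pi^Tb$.

With $\zeta=1/(\mathrm i\nu)$, the limit of (6) as $M\to\infty$ is

$$z(I+\zeta H)u=Wu .$$

The eigenvalue $1$ of $W$ is simple. So for small $\zeta$ there is an analytic solution with $z(0)=1$, $u(0)=\mathbf 1$ and $\pi^Tu(\zeta)=1$.

Multiplying by $\pi^T$ gives $1/z=1+\zeta\,\pi^THu$. The terms of first order in the eigenvalue equation give $(I-W)u'(0)=\kappa\mathbf 1-b$, so $u'(0)=-Zb$. Therefore

$$1/z=1+\kappa\zeta-(\pi^THZb)\,\zeta^2+O(\zeta^3),$$

and hence

$$|z|^{-2}=1+\frac{\kappa^2+2\pi^THZb}{\nu^2}+O(|\nu|^{-3}).\tag{9}$$

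Define $g^T=\pi^TLZ$. Its entries sum to zero. Also $g^T(I-W)=\pi^TL$, which is nonzero because $\pi$ is not uniform and the graph is connected. So $g_i<0$ for some $i$. For $\mathcal V_v=\{i\}$,

$$\kappa^2+2\pi^THZb=k_e^2(\pi_i^2+2\pi_iZ_{ii})+2k_ek_sg_i .$$

This is negative when $k_s>c_1k_e$, where

$$c_1=\frac{\pi_i^2+2\pi_iZ_{ii}}{2|g_i|}.\tag{10}$$

By (9), we can then fix $\nu\in\omega\mathbb Z$ with $|z|>1$. At this frequency $W_MD\to W$, so (6) has a solution with $|z|>1$ for all large $M$. Lemma 2 gives instability. ∎

### 3.5 Expert Regions

We now allow the shares to vary along the orbit. We take the complete graph, which is the network in both the simulation and the experiment of Saito et al. Define

$$r(t)=\sum_{i\in\mathcal V_v}\rho_i(\omega t),\qquad
\Gamma=k_s\Big(n_v\Big\langle\frac1r\Big\rangle-n\Big)-k_e\Big(1-\frac{\langle r\rangle}2\Big).\tag{11}$$

Thus $r$ is the share held by the drones that see the target.

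On the complete graph all drones use the same prediction. For a scalar prediction error $\eta\in L^2$, let $e=(\partial_t+H)^{-1}\mathbf 1\eta$ and $G_i\eta=(He)_i$. Then $\dot e_i=\eta-G_i\eta$.

Put $a=k_e+nk_s$ and $c=n_vk_ek_s$, and let $\xi$ be the periodic solution of $\ddot\xi+a\dot\xi+c\xi=\eta$. We claim that

$$G_i\eta=v_ik_e\dot\xi+c\xi .\tag{12}$$

Indeed, $H\mathbf 1=k_ev$ and $Hv=av-n_vk_s\mathbf 1$. Hence $\partial_t+H$ maps both $He$ and $k_ev\dot\xi+c\mathbf 1\xi$ to $k_ev\eta$.

In particular, each $G_i$ is compact on $L^2$. We set $G=\sum_i\rho_iG_i$.

**Lemma 6.** If $\Gamma>0$, then $I-G$ has an eigenvalue of modulus greater than $1$.

*Proof.* It suffices to find $\eta\ne0$ with $\eta=\lambda G\eta$ and $\mathrm{Re}\,\lambda<1/2$, since then $|1-1/\lambda|>1$.

Put $h=k_er>0$ and $\chi=G\eta=h\dot\xi+c\xi$. The equation $\ddot\xi+a\dot\xi+c\xi=\lambda\chi$ is equivalent to

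$$\dot\chi=(\lambda h+\alpha)\chi-c(\alpha+h)\xi,\qquad \dot\xi=\frac\chi h-\frac ch\,\xi,\tag{13}$$

where $\alpha=\dot h/h-a+c/h$. A nonzero periodic solution exists exactly when $\det(I-\Phi(\lambda))=0$. Here $\Phi$ is the transition matrix of (13) over the period $\tau=2\pi/\omega$, and it is entire in $\lambda$.

Let $|\lambda|\to\infty$ in a fixed vertical strip. Divide $\chi$ and $\xi$ by the solutions of the diagonal part of (13). This gives a system $\dot Y=BY$ with zero diagonal. Each off-diagonal entry is a fixed smooth function multiplied by $\exp(\pm\lambda\int_0^th)$.

The matrix $B$ is bounded on the strip. Since $h>0$, integration by parts shows that $K(t)=\int_0^tB$ is $O(1/|\lambda|)$. The fundamental matrix therefore satisfies

$$Y(\tau)-I=K(\tau)Y(\tau)-\int_0^\tau KBY\,dt=O(1/|\lambda|).$$

It follows that

$$\det(I-\Phi(\lambda))=\big(1-e^{\tau(\lambda\langle h\rangle+\langle\alpha\rangle)}\big)\big(1-e^{-\tau\langle c/h\rangle}\big)+O(1/|\lambda|).$$

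The second factor is a nonzero constant. By Rouché's theorem, there are zeros

$$\lambda_l=\frac{\mathrm il\omega-\langle\alpha\rangle}{\langle h\rangle}+o(1),\qquad l\to\infty .$$

Since $\langle\dot h/h\rangle=0$,

$$\mathrm{Re}\,\lambda_l\to\frac{a-n_vk_s\langle1/r\rangle}{k_e\langle r\rangle}=\frac12-\frac{\Gamma}{k_e\langle r\rangle}<\frac12 .$$

The corresponding periodic solution has $\xi\ne0$, and hence $\eta\ne0$. ∎

The operator $I-G$ describes retraining with infinitely many data. The second main result transfers its instability to the GP models (3) and (4).

**Theorem 7.** Suppose that Assumptions 1 and 2 hold and that the graph is complete.

(i) If $\Gamma>0$, retraining is unstable for all sufficiently large $M$.

(ii) If the shares are constant and $\Gamma<0$, retraining is stable for all sufficiently large $M$.

(iii) Among all smooth positive allocations, $\rho_1\equiv\dots\equiv\rho_n\equiv1/n$ is the only safe one.

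*Proof.* (i) Here $W_M=\mathbf 1w^T$, with $w_i\to\rho_i$ uniformly by (5). Consider the compact operator

$$T_M=\sum_iw_iQ_i(I-G_i)\quad\text{on }L^2 .$$

If $T_M\eta=z\eta$ with $z\ne0$ and $\eta\ne0$, then $\eta$ is smooth, and $(\partial_t+H)^{-1}\mathbf 1\eta$ is an eigenfunction of $\mathcal T$ with eigenvalue $z$. So it suffices to find a point of the spectrum of $T_M$ outside the closed unit disc.

Let $P_M=\sum_i\rho_iQ_i$. By Lemma 1(a), $\rho_iQ_i$ is self-adjoint in $L^2$ and lies between $0$ and $\rho_i$. Thus $0\le P_M\le I$, and $P_M\to I$ strongly. The $Q_i$ are uniformly bounded, and $Q_iG_i\to G_i$ in norm because $G_i$ is compact. Consequently

$$T_M=P_M-G+E_M,\qquad\|E_M\|\to0 .$$

For $|z|>1$, write $z-T_M=(z-P_M)F_M(z)$, where

$$F_M(z)=I+(z-P_M)^{-1}(G-E_M).$$

We have $\|(z-P_M)^{-1}\|\le(|z|-1)^{-1}$ and $\|(P_M-I)G\|\to0$. By the resolvent identity, $F_M(z)$ converges in norm to $F(z)=I+G/(z-1)$, locally uniformly in $|z|>1$.

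Let $z_0$ be the eigenvalue from Lemma 6, so that $F(z_0)$ is not invertible. Since $G$ is compact, there is a closed disc about $z_0$, contained in $|z|>1$, on whose boundary $F$ is invertible.

Suppose that $F_M$ were invertible on the whole disc along a sequence $M\to\infty$. The inverses would be analytic, and uniformly bounded on the boundary for large $M$. By the maximum principle they would be uniformly bounded at $z_0$. Then $F(z_0)$ would be invertible, a contradiction. So $T_M$ has spectrum in the disc for all large $M$, and Lemma 2 applies.

(ii) Put $q=w^TD\mathbf 1\in(0,1]$ and $r'=w^TDv/q\in[0,1]$. By (12), the only possible nonzero eigenvalue in (6) is $z=qS(r',\nu)$, where

$$S(r',\nu)=1-\frac{\mathrm i\nu k_er'+c}{c-\nu^2+\mathrm ia\nu}.$$

Let $\Gamma(r')$ be the value of (11) for the constant share $r'$. Direct expansion gives

$$|S(r',\nu)|^2=1-\frac{c^2-2k_er'\,\Gamma(r')\,\nu^2}{|c-\nu^2+\mathrm ia\nu|^2}.$$

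Choose $\delta>0$ so small that, for large $M$, the inequality $q\ge1-\delta$ forces $r'$ to be close enough to $r$ that $\Gamma(r')<0$. At such frequencies $|z|<1$.

The frequencies with $q<1-\delta$ leave every bounded set as $M\to\infty$. Moreover, $S(r',\nu)\to1$ as $|\nu|\to\infty$, uniformly in $r'$. So $|z|<1$ at these frequencies too when $M$ is large, and Lemma 2 applies.

(iii) The equal allocation is safe by Theorem 5. At each heading, $\sum_i1/\rho_i\ge n^2$, with equality only if all shares are equal. So any other allocation has $\langle1/\rho_i\rangle>n$ for some $i$. For $\mathcal V_v=\{i\}$ and large $k_s/k_e$ we obtain $\Gamma>0$, and (i) applies. ∎

The term $\langle1/r\rangle$ makes even a short expert region dangerous if its owner cannot see the target. Suppose that $r\le\varepsilon$ on a fraction $\varphi$ of the lap. Then $\Gamma>0$ whenever

$$\varepsilon\le\frac{\varphi\,n_vk_s}{k_e+nk_s}.$$

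Thus, for any given gains, a sufficiently exclusive region of this kind destabilizes retraining on large datasets.

### 3.6 General Closed Paths

Finally, we replace Assumption 1 by the following setting. The heading is $\theta_0=\omega t$, and $p_0(t)$ is any smooth periodic path. The models use the heading as their only input, that is, $\ell_h=\ell_z=\infty$. The heading estimates are exact in the initial round.

**Proposition 8.** In this setting, under Assumption 2, the following hold.

(i) For the allocation $m^*$ and all sufficiently large $M$, the position error converges geometrically from every initial periodic $C^1$ error. Its limit tends to zero uniformly as $M\to\infty$.

(ii) For the allocations, gains and visibility sets of Theorem 5(ii) or Theorem 7(i), and all sufficiently large $M$, the vertical error grows exponentially without bound. The only possible exceptions are initial errors in a proper closed affine subspace.

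*Proof.* The heading labels equal $\omega$, so the heading estimates remain exact in every round. Let $V_p=R(\theta_0)^T\dot p_0$. The position error then obeys the exact affine recursion

$$\dot e^++He^+=R(\theta_0)\big[W_MQ\big(R(\theta_0)^T\dot e+\mathbf 1V_p\big)-\mathbf 1V_p\big].$$

Its linear part is the direct sum of $\mathcal T_+$, $\mathcal T_-$ and $\mathcal T$. The kernel has the form used in Section 3.1, so the spectral conclusions above apply.

(i) The spectral radius is less than $1$, which gives convergence. At each frequency, the Fourier coefficient $u$ of the limit satisfies

$$(\mathrm i\nu+H)u-\mathrm i\nu W_MDu=\hat V\,W_M(D-I)\mathbf 1,$$

where $\hat V$ is the corresponding coefficient of $V_p$. By (8) and the reverse triangle inequality, the left side has norm at least $|u|_\pi/(C(1+|\nu|))$, with $C$ independent of $M$ and $\nu$. Hence

$$|u|_\pi\le C(1+|\nu|)\,|\hat V|\,|(I-D)\mathbf 1|_\pi .$$

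The coefficients $\hat V$ decay rapidly, and $D\to I$ at each frequency. Dominated convergence proves the claim.

(ii) The vertical recursion has the form $e^+=\mathcal Te+f_0$. Since $\mathcal T$ is compact, there is a nonzero bounded functional $\psi$ with $\psi\mathcal T=z\psi$ and $|z|>1$. Each round multiplies $\psi(e)-\psi(f_0)/(1-z)$ by $z$. ∎

Part (i) shows what retraining gains. Even for a single drone with unlimited data, one round only multiplies the error at frequency $\nu$ by $\mathrm i\nu/(\mathrm i\nu+k_e)$. More data alone therefore do not remove the bias of labels taken from the observer.

## 4. Examples

The following values are computed from the formulas above, under Assumption 1.

**Three drones in a line.** The safe constant allocation is

$$m^*=\Big(\tfrac{3-\sqrt5}2,\ \sqrt5-2,\ \tfrac{3-\sqrt5}2\Big)\approx(0.382,\ 0.236,\ 0.382).$$

For equal shares, $\pi=(2,3,2)/7$, $g=\frac6{49}(-1,2,-1)$ and $Z_{11}=58/49$. Suppose that only an end drone sees the target. By (10), equal shares are unstable for large $M$ whenever $k_s>\frac{65}{21}k_e$.

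**A star.** If each leaf has share $s$, balance requires the hub to have share $s^2/(1-s)$. For large $n$, the hub should therefore hold only about $1/n^2$ of the data.

**A complete graph with constant shares.** By Theorem 7, a given visibility set yields stability on large datasets for all gains exactly when $r\ge n_v/n$. The drones that see the target must hold at least their proportional share of the data.

**Three expert regions.** Take the complete graph on three drones with $k_e=100$ and $k_s=70$, the observer gains in the simulation of Saito et al. Let one drone see the target, and let

$$\rho_i(\theta)=\tfrac13\big(1+s\cos(\theta-2\pi i/3)\big),\qquad0\le s<1 .$$

Each drone holds one third of the data for every $s$, and $\langle1/r\rangle=3/\sqrt{1-s^2}$. For $s=0$, retraining is stable for every $M$. For $s\ge0.7$ we have $\Gamma>0$, so it is unstable for large $M$.

## 5. Conclusion

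We studied drone networks that repeatedly train distributed GP models on their own estimates. For a circling target, a fixed kernel and noise-free steady-state data, the Sinkhorn shares are the only safe constant allocation on any connected graph. On the complete graph they remain the only safe choice among all smooth positive allocations, so overlapping expert regions are not safe.

These results do not conflict with the experiments of Saito et al., which use one round of training. Our instability statements require large $M$. We have not estimated the threshold, and the smoothing in a GP with few samples can suppress the unstable harmonics. Varying shares on incomplete graphs, strictly disjoint expert regions, and chaotic targets remain open.
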